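# Buffered Aloha with Non-Increasing Backoff: Optimal Mean Delay of Large Networks at High Load

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the smallest mean delay that backoff can achieve in a slotted Aloha network of $n$ buffered nodes with identical Bernoulli inputs of aggregate rate $\hat\lambda<1$. A backoff rule is any non-increasing sequence of transmission probabilities, indexed by the number of collisions of the head-of-line packet. It may be tuned to $n$ and $\hat\lambda$.

We prove that the optimal mean delay is $\Theta\big(n/(1-\hat\lambda)^2\big)$ once $n$ is large enough for the given load. For a fixed cutoff phase $K\ge2$, this holds at all loads bounded away from zero. With no restriction on the cutoff, it holds at all loads above any fixed number greater than $\sqrt2-1$. As $n\to\infty$ and then $\hat\lambda\to1$, the constant lies between $4/3$ and $16$. The optimal order is attained with $K=2$, by transmitting twice with probability one and then with probability $G/n$. We find the limiting stable region of this rule. For $\hat\lambda$ near one and $G=(1-\hat\lambda)/4$, an entropy argument shows that a large network has a single operating point and gives the exact limit of the mean delay divided by $n$. No independence between queues is assumed.

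## I. INTRODUCTION

Backoff asks very little of a node. It counts the collisions of its current packet and transmits less often as the count grows. A designer who adopts it needs to know how much traffic can be carried in this way, at what delay, and with which rule.

With infinitely many unbuffered users, the answer is negative. The classical analysis that began with Abramson [3] gives slotted Aloha a throughput of $e^{-1}$. Aldous [4] proved that binary exponential backoff is unstable at every positive rate, and Goldberg and Lapinskas [5] recently extended this to every backoff rule.

Buffers change the picture. Goodman et al. [6] proved that binary exponential backoff with $n$ queues is stable at a rate that vanishes as $n$ grows. Håstad, Leighton and Rogoff [7] proved that superlinear polynomial backoff is stable at every load below one, because a node with a long queue captures the channel. The delay bound from their proof is at least exponential in $n$. At lower loads much more is known. Raghavan and Upfal [8] obtained delay $O(\log n)$ at a small constant load. Goldberg et al. [9] obtained constant delay at loads up to about $e^{-1}$, with protocols that keep more state than a collision count.

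Lee and Dai [1], [2] treated the cutoff phase $K$, beyond which the transmission probability stops decreasing, as a design parameter. They modeled the queues as independent. For $K$-Exponential Backoff they found a desired and an undesired stable point, and a maximum stable throughput of at most $e^{-1}$. Studies of saturated networks show that capture can exceed this value with a very small cutoff. Ma, Misra and Rubenstein [10] reached throughput one half with $K=1$. Zhao and Dai [11] studied rules that transmit with probability one for a fixed number of attempts, and found that two attempts give the best tradeoff between throughput and short-term fairness. We use their rule. A saturated model has no queueing delay, however. It also has no empty nodes, whose new packets can end a capture.

This paper optimizes the queueing delay over all non-increasing rules, in the exact model. The main result, Theorem 5, is that in large networks, at the loads listed in Table I, the optimal mean delay has order
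$$\frac{n}{(1-\hat\lambda)^2}.$$
Cutoff two attains this order, so at high load no further phases can gain more than a constant factor. Time division has delay of order $n/(1-\hat\lambda)$. Giving up its schedule therefore costs exactly one more factor of $1/(1-\hat\lambda)$. To our knowledge, neither the linear upper bound at loads near one nor the quadratic lower bound was known.

The exponent has a simple explanation. Suppose that waiting nodes transmit at total rate $a$, and that a capture delivers $h$ packets. Collisions waste a fraction $a$ of the slots. Handovers waste a fraction $1/(ah)$, because waiting nodes cannot raise their rates when a capture ends. The sum is at least $2/\sqrt h$, so the queues must have length of order $(1-\hat\lambda)^{-2}$.

The upper bound is harder. A mean-field model with a unique fixed point may still oscillate [12], and oscillations could spoil the exponent. We exclude them by balancing the entropy of the queue-length distribution. Entropy is a familiar Lyapunov function for weakly interacting systems [13]. The inequality needed here is derived in Section IV.

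**Table I. Main Results ($\varepsilon=1-\hat\lambda$)**

| Rules | Load | Result |
| --- | --- | --- |
| $(1,1,G/n)$, $n$ large | $\hat\lambda<S(G)$, see (11) | Stable, $D=O(n)$ |
| $(1,1,\varepsilon/(4n))$ | $\varepsilon$ small | $\lim_n D/n=(16+O(\varepsilon))/\varepsilon^2$ |
| All non-increasing rules | All | $D\ge(4/3-4/n-O(\sqrt\varepsilon))\,n/\varepsilon^2$ |
| All non-increasing rules | $\hat\lambda>\sqrt2-1$ | $D=\Omega(n)$ |
| Non-increasing, fixed cutoff | All | $D=\Omega(n)$ |

Section II sets up the model. Section III finds the stable region of the two-attempt rule, and Section IV finds its operating point and delay. Section V proves the lower bounds and the main theorem. Section VI lists what remains open.

We use the following notation.

- $n$: number of nodes
- $\lambda$, $\hat\lambda=n\lambda$: input rate per node and aggregate input rate
- $\varepsilon=1-\hat\lambda$: spare capacity
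- $q_i$: transmission probability in phase $i$
- $K$: cutoff phase
- $Q_j$, $Q=\sum_jQ_j$: queue lengths at the end of a slot
- $D$: mean delay
- $x_k$: fraction of nodes holding $k$ packets, with $u=x_0$ and $X=1-u$
- $c,C$: positive constants that do not depend on $n$

## II. PRELIMINARY ANALYSIS

### A. Network Model

There are $n\ge2$ nodes with infinite FIFO buffers, and $0<\hat\lambda<1$. At the start of each slot, each node independently receives a packet with probability $\lambda$. Each nonempty node then transmits its head-of-line (HOL) packet with probability $q_i$. Here the *phase* $i$ is the number of collisions that this packet has suffered. A packet leaves if it is the only one transmitted in the slot.

A *rule* is a sequence $1\ge q_0\ge q_1\ge\cdots$ of positive numbers. It has *cutoff* $K$ if $q_i=q_K$ for all $i\ge K$, and we then cap the phase at $K$. The value $K=\infty$ imposes no restriction. The $K$-Exponential Backoff of [1] is $q_i=q^{\min(i,K)}$.

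The queue lengths and phases at the ends of slots form a Markov chain. The network is *stable* if the empty state is positive recurrent. The mean delay $D$ is then the mean number of slots in which a packet is present. By Little's law,
$$D=1+\mathbb EQ/\hat\lambda. \tag{1}$$
For an unstable network we set $D=\infty$.

**Lemma 1.** *(a) In a stable network in steady state, the throughput is $\hat\lambda$. If $\sigma_j$ indicates that node $j$ succeeds in the next slot, then*
$$\sum_j\mathbb E[Q_j\sigma_j]\le 1+D/n. \tag{2}$$
*(b) Let the cutoff be finite, and let $S_n$ be the throughput when all buffers are kept nonempty. If $\hat\lambda>S_n$, the network is unstable.*

Proof: (a) Let $\beta_j$ indicate an arrival at node $j$ in the next slot. Balancing the crossings between levels $k$ and $k+1$ gives
$$\lambda\Pr\{Q_j=k\}=\Pr\{Q_j+\beta_j=k+1,\ \sigma_j=1\}.$$
Summing over $k$ gives throughput $\lambda$ per node. Summing with weights $k+1$ gives $\mathbb E[Q_j\sigma_j]\le\lambda(\mathbb EQ_j+1)$, and (2) follows from (1).

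(b) The saturated chain is finite, and the state with all nodes in phase $K$ is reachable from every state. Its stationary law is therefore unique and symmetric. Each node is served at long-run rate $S_n/n<\lambda$. So if all queues are long enough, then with positive probability none ever empties. Such states are reachable from the empty state, which is therefore transient. □

If the nodes transmit independently with probabilities $a_j$, with sum $a$ and maximum $a_{\max}$, the probability of a success satisfies
$$\sum_ja_j\prod_{i\ne j}(1-a_i)\le ae^{-a+a_{\max}}\le e^{a_{\max}-1}. \tag{3}$$

### B. Cycles of the Two-Attempt Rule

Fix $G>0$ and let $n>G$. The *two-attempt rule* has cutoff 2 and
$$q_0=q_1=1,\qquad q_2=G/n.$$
A nonempty node is *active* in phases 0 and 1, and is a *sleeper* in phase 2. A packet that arrives at an empty node is *fresh*. A slot is *free* if no node is active just before its arrivals. A *cycle* consists of a free slot and all following slots before the next free one. At the start of a cycle the state is just the vector of queue lengths.

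Given the empirical distribution $x=(x_k)$ at the start of a cycle, put
$$f=\hat\lambda u,\qquad s=GX,\qquad F=e^{-f},\qquad \Phi=e^{-f-s},\qquad w=G\Phi .$$
We first compute with a *limit cycle*. In each of its slots, the following counts are independent and Poisson:

- fresh packets, with mean $f$;
- attempts by sleepers, with mean $s$;
- arrivals at sleepers holding $k$ packets, with mean $\hat\lambda x_k$.

No active node receives a packet, and no node receives two. A transmitting sleeper holds $k$ packets with probability $x_k/X$. Lemma 2 bounds the error of this description.

A sleeper can succeed only in the free slot, and we then say that it *wakes*. A sleeper with $k$ packets wakes with probability $wx_k$. Each later packet that this node tries to send is a *trial*. A fresh packet in the first slot of a trial collides with it twice. So a trial succeeds in one of two ways: it is alone in its first slot, or it meets only sleepers there and is alone in the second. Its failure probability is
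$$r=1-\Phi-(F-\Phi)\Phi=(1-F)+(F-\Phi)(1-\Phi). \tag{4}$$
This is bounded away from zero for $u\in[0,1]$.

A node that wakes with $k$ packets thus delivers $i<k$ of them with probability $r(1-r)^{i-1}$. It delivers all $k$ with probability $(1-r)^{k-1}$. We use four means per cycle:

- $A$: arrivals at sleepers;
- $\alpha$: fresh packets that reach phase 2;
- $Z$: departures that leave the woken node nonempty, which equals the mean number of trials;
- $\zeta$: departures that empty the woken node.

Every wake-up ends with a failed trial or an empty buffer, so
$$\zeta=w\sum_{k\ge1}x_k(1-r)^{k-1},\qquad rZ+\zeta=wX. \tag{5}$$

Each slot is the free slot, the first slot of a trial, or a *retry slot*, in which some node is in phase 1. The free slot starts a run of retry slots with probability $1-F-f\Phi$. A trial starts one with probability $1-\Phi$. A run continues exactly when its current slot has a fresh packet, so its mean length is $1/F$. Let $R$ be the mean number of retry slots and $T$ the mean cycle length. Then
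$$R=\frac{1-F-f\Phi+(1-\Phi)Z}{F},\qquad T=1+Z+R,\qquad A=\hat\lambda XT. \tag{6}$$
In the three kinds of slot, a fresh packet reaches phase 2 with probability $r$, $1$ and $1-F\Phi$ respectively. Since $1-F\Phi\ge r$,
$$\alpha=f\big[r+Z+(1-F\Phi)R\big]\ \ge\ rfT. \tag{7}$$
The mean change in the number of nodes with $k$ packets is $b_k(x)$. Here $b_0=\zeta-\alpha$, and for $k\ge1$,
$$b_k=\hat\lambda T\big(x_{k-1}\mathbf 1_{k\ge2}-x_k\big)+\alpha\mathbf 1_{k=1}-wx_k+w\sum_{i\ge1}x_{k+i}\,r(1-r)^{i-1}. \tag{8}$$

For fixed $u$, the quantities $T,A,\alpha,\zeta$ are affine in $Z$. Write $T=T_0+T_1Z$ and $\alpha=\alpha_0+\alpha_1Z$. Then
$$\zeta-\alpha=(r+\alpha_1)\big(\bar Z(u)-Z\big),\qquad \bar Z(u)=\frac{wX-\alpha_0}{r+\alpha_1}. \tag{9}$$
A bar denotes the value at $Z=\bar Z(u)$, so $\bar\zeta=\bar\alpha$. Define
$$d(u)=\bar A-\bar Z,\qquad\text{and, where }\bar Z\ge0,\quad \rho(u)=\bar\alpha/\bar A. \tag{10}$$
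Thus $d(u)$ is the drift of the total queue when the number of empty nodes is in balance.

In the real network, let $\Delta$ denote the change over one cycle. Let $N$ be the number of slots plus the number of arrivals in the cycle.

**Lemma 2.** *Fix $G$, and let $\hat\lambda$ range over a compact subset of $(0,1)$. The following hold for large $n$, uniformly in $\hat\lambda$ and in the state at the start of the cycle.*

*(a) For some $\theta_0>0$, $\mathbb Ee^{\theta_0N}\le C$ and $\mathbb E[e^{\theta_0N};\,\Delta Q_j\ne0]\le C/n$.*

*(b) Up to errors $O(n^{-1/2})$, the mean cycle length is $T$,*
$$n\,\mathbb E\Delta x_k=b_k(x),\qquad \mathbb E\Delta Q=A+\alpha-Z-\zeta,$$
*and, for each sleeper $j$,*
$$n\,\mathbb E\Delta Q_j=\hat\lambda T-\frac wr\big(1-(1-r)^{Q_j}\big).$$

The proof is in Appendix I.

## III. STABLE REGION

Define
$$S(G)=\frac{Ge^{-G}}{(1-e^{-G})^2+Ge^{-G}(2-e^{-G})}. \tag{11}$$
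As $G\to0$, $S(G)=1-2G+O(G^2)$. At $u=0$ we have $\bar Z=w/r$ and $\bar T=1+(2-\Phi)w/r$. Hence $d(0)<0$ exactly when $\hat\lambda<S(G)$.

A saturation throughput need not be a stability threshold, because nodes that empty return in phase 0 and interrupt the others. The next proof overcomes this by comparing each queue with the average queue.

**Theorem 1.** *Consider the two-attempt rule with fixed $G$. If $\hat\lambda>S(G)$, the network is unstable for large $n$. If $\hat\lambda<S(G)$, then for large $n$ it is stable and $D\le Cn$. In that case the stationary law at the starts of cycles satisfies*
$$\mathbb E\sum_kx_ke^{\theta_1k}\le C \tag{12}$$
*for some $\theta_1>0$. The constants are uniform for $\hat\lambda$ in a compact subset of $(0,S(G))$.*

Proof: In the saturated network, the cycle computation is exact with $F=1$, $f=0$ and $\Phi=(1-G/n)^{n-1}$. Thus $S_n\to S(G)$, and Lemma 1(b) gives the first claim.

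Now let $\hat\lambda<S(G)$. For $\delta\in(0,1)$ and a smooth function $\Psi$ on $[0,1]$, set
$$Y_j=Q_j-(1-\delta)Q/n+\Psi(u).$$
By (5) and (6), $w/r=uw/r+Z+\zeta/r$ and $\hat\lambda T=A+fT$. With (7), these give
$$\hat\lambda T-\frac wr\le A-Z-\frac{uw}r-\frac{\zeta-\alpha}r .$$
By (9), $A-Z=d(u)+\chi(u)(\zeta-\alpha)$ for a smooth function $\chi$. Choose
$$\Psi'=1/r-1+\delta-\delta\chi.$$
All multiples of $\zeta-\alpha$ then cancel, and Lemma 2 gives, for each sleeper $j$,
$$n\,\mathbb E\Delta Y_j\le-\frac{uw}r+\delta d(u)+\frac wr(1-r)^{Q_j}+o(1). \tag{13}$$

Near $u=0$, $d$ is negative and bounded away from zero. Away from $u=0$, the same is true of $-uw/r$. So we can fix $\delta,\eta>0$ such that the first two terms of (13) sum to at most $-3\eta$ on $[0,1]$. There is then a constant $L\ge1$ such that $\mathbb E\Delta Y_j\le-2\eta/n$ whenever $Q_j\ge L$ and $n$ is large.

We also have $|\Delta Y_j|\le N\mathbf 1_{\Delta Q_j\ne0}+CN/n$. By Lemma 2(a), for a small fixed $\theta>0$ and $Q_j\ge L$,
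$$\mathbb Ee^{\theta\Delta Y_j}\le1-2\eta\theta/n+C\theta^2/n\le1-\eta\theta/n.$$
If $Q_j<L$, then $Y_j\le C$ and $\mathbb Ee^{\theta\Delta Y_j}\le1+C/n$. Therefore $V=\sum_je^{\theta Y_j}$ satisfies
$$\mathbb E\Delta V\le-(\eta\theta/n)V+C.$$

By Jensen's inequality, $V\ge cn\,e^{\theta\delta Q/n}$, so $V$ has finite sublevel sets. The empty state is reachable from every state, since the sleepers may wake one at a time while nothing arrives. By the Foster–Lyapunov criterion [14], the empty state is positive recurrent for the chain of cycles, and the stationary mean of $V$ is at most $Cn$.

In particular, $\mathbb Ee^{\theta\delta Q/n}\le C$. Since $Q_j\le Y_j+Q/n+C$, the Cauchy–Schwarz inequality gives (12) with $\theta_1=\theta\delta/2$.

Cycles have bounded mean length, so the network is stable. Let $\mathbb E^\circ$ refer to a stationary cycle, with length $\ell$ and initial total queue $Q$. The total queue changes by at most $N$ within the cycle. Hence its time average is
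$$\frac{\mathbb E^\circ[Q\ell]}{\mathbb E^\circ\ell}+O(1). \tag{14}$$
This is $O(n)$, and (1) completes the proof. □

## IV. OPERATING POINT AND MEAN DELAY

Theorem 1 does not say how its constants grow as $\hat\lambda\to1$. To find out, we identify the steady state. The *characteristic equation* of the two-attempt rule is $d(u)=0$. For $y,z\ge0$ put
$$H(y,z)=(y+z)\ln(y+z)-y\ln y-z\ln z,$$
with $0\ln0=0$. This function is concave.

**Lemma 3.** *Let $G=\varepsilon/4$ and $I=\{u\in[0,1]:\bar Z(u)\ge0\}$. For sufficiently small $\varepsilon$:*

*(a) $u=O(\sqrt G)$ on $I$.*

*(b) For fixed $u\in I$, $H(A,\alpha)-H(Z,\zeta)$ is a strictly convex function of $Z\in[0,wX/r]$.*

*(c) The function $d$ has exactly one zero $u^*$ in $I$. At every other point of $I$, $(\rho(u)-\rho(u^*))\,d(u)>0$. Moreover, $u^*=O(G^2)$ and $\rho(u^*)=G^2(1+O(G))$.*

The proof is in Appendix II.

**Theorem 2.** *There is $\varepsilon_0>0$ such that the following holds for the two-attempt rule with $0<\varepsilon\le\varepsilon_0$ and $G=\varepsilon/4$. As $n\to\infty$, the steady-state fraction of empty nodes at the start of a cycle converges in probability to $u^*$, and*
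$$\lim_{n\to\infty}\frac Dn=\frac{1-u^*}{\hat\lambda}\Big(1+\frac1{\rho(u^*)}\Big)=\frac{16+O(\varepsilon)}{\varepsilon^2}. \tag{15}$$

Proof: For small $\varepsilon$ we have $\hat\lambda=1-4G<S(G)$, so Theorem 1 applies.

*1) Balance equations.* By (12), the stationary laws of $x$ are tight in the norm $\sum_k(1+k)|x_k|$, and $\sum_kkx_k$ is uniformly integrable. Let $x$ have any subsequential limit law. From now on $\mathbb E$ refers to this law.

Apply stationarity to $\varphi(x_k)$, with $\varphi$ smooth, and to $Q$. The functions in (5)–(8) are bounded and continuous in $x$. So Lemma 2 gives, in the limit,
$$\mathbb E[\psi(x_k)\,b_k(x)]=0\quad(k\ge0),\qquad \mathbb E[A+\alpha-Z-\zeta]=0. \tag{16}$$
The first identity holds for $\psi=\varphi'$, and by approximation for every continuous $\psi$.

Taking $k=0$ and using (9), we obtain
$$\mathbb E[Z\mid u]=\bar Z(u),\qquad\text{and hence}\qquad \mathbb E\,d(u)=0. \tag{17}$$
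Since $Z\ge0$, we have $u\in I$ almost surely. By Lemma 3(a), we may assume $X\ge1/2$.

*2) Entropy inequality.* We claim that
$$\mathbb E\,H(A,\alpha)\le\mathbb E\,H(Z,\zeta). \tag{18}$$
For $k\ge1$ and $\eta>0$, put $y_k=x_k+\eta2^{-k}$, so that $\sum_{k\ge1}y_k=X+\eta$. Write $a=\hat\lambda T=A/X$. For $1\le i\le j$, let
$$J_{ji}=wx_j(1-r)^{i-1}r^{\mathbf 1_{i<j}}$$
be the probability that a node wakes with $j$ packets and delivers $i$. Then
$$\sum J_{ji}=wX,\qquad\sum_{i<j}J_{ji}=rZ,\qquad\sum(i-1)J_{ji}=(1-r)Z. \tag{19}$$

By (16), $-\sum_{k\ge1}b_k\ln y_k$ has mean zero. All sums converge absolutely, also in expectation, because $|\ln y_k|\le C_\eta k$ and $\mathbb E\sum_kkx_k<\infty$. By (8) and $y_k\ge x_k$, this quantity is at least $U_1+U_2$, where
$$U_1=\sum_{k\ge1}ax_k\ln\frac{x_k}{y_{k+1}}-\alpha\ln y_1,\qquad U_2=\sum J_{ji}\ln x_j-\sum_{i<j}J_{ji}\ln y_{j-i}.$$

Apply the log-sum inequality to $(\alpha,ax_1,ax_2,\dots)$ and $(y_1,y_2,\dots)$. This gives
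$$U_1\ge(A+\alpha)\ln\frac{A+\alpha}{X+\eta}-\alpha\ln\alpha-A\ln a=H(A,\alpha)-\alpha\ln X-O(\eta).$$

For $U_2$, express $\ln x_j$ through $\ln J_{ji}$ and use (19):
$$\sum J_{ji}\ln x_j=\sum J_{ji}\ln J_{ji}-wX\ln w+H\big(rZ,(1-r)Z\big).$$
Let $g$ be the geometric law on $\{1,2,\dots\}$ with mean $1+(1-r)Z/(wX)$. By (19),
$$\sum J_{ji}\ln g_i=-H\big(wX,(1-r)Z\big).$$
Apply the log-sum inequality to the terms $i<j$ against the weights $y_{j-i}g_i$, whose total is $X+\eta$. Apply it to the terms $i=j$ against the weights $g_i$, whose total is 1. We get
$$U_2\ge rZ\ln\frac{rZ}{X+\eta}+\zeta\ln\zeta-H\big(wX,(1-r)Z\big)-wX\ln w+H\big(rZ,(1-r)Z\big).$$
Expanding $H$ and using $wX=rZ+\zeta$ reduces the right side to
$$-H(Z,\zeta)+\zeta\ln X-O(\eta).$$
Finally, $\mathbb E[(\zeta-\alpha)\ln X]=0$ by (9) and (17). Adding the two bounds and letting $\eta\to0$ proves (18).

*3) Uniqueness.* Use in turn (18), conditional Jensen's inequality with Lemma 3(b) and (17), and concavity of $H$ in its first argument:
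$$\begin{aligned}0&\ge\mathbb E\big[H(A,\alpha)-H(Z,\zeta)\big]\ge\mathbb E\big[H(\bar A,\bar\alpha)-H(\bar Z,\bar\alpha)\big]\\&\ge\mathbb E\big[d(u)\ln(1+\rho(u))\big]=\mathbb E\Big[d(u)\ln\frac{1+\rho(u)}{1+\rho(u^*)}\Big].\end{aligned}$$
The last step uses $\mathbb Ed(u)=0$. By Lemma 3(c), the last integrand is positive unless $u=u^*$. Hence $u=u^*$ almost surely, and every inequality above is an equality. Strict convexity then gives $Z=\bar Z(u^*)$ almost surely. Thus $r,w,T,A,\alpha$ are constants.

*4) Mean queue length.* Put $m_k=\mathbb Ex_k$. Summing $\mathbb Eb_l=0$ over $l>k\ge1$ gives
$$am_k=w\sum_{j>k}m_j(1-r)^{j-k-1}.$$
Substitute this into $\mathbb Eb_k=0$. With $\nu=a+w-ra$, we get $\alpha=\nu m_1$ and $am_{k-1}=\nu m_k$ for $k\ge2$. Summing these gives $\nu X=A+\alpha$. So $(m_k)_{k\ge1}$ is geometric with ratio $A/(A+\alpha)$, and
$$\sum_kkm_k=X(1+A/\alpha).$$

This value is the same for every subsequential limit. Since $T$ is constant in the limit, (14) and (1) give the first equality in (15). Lemma 3(c) gives the second. □

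In this range of parameters, then, no undesired stable point of the kind studied in [1] carries steady-state probability as $n\to\infty$.

## V. OPTIMAL DELAY

We now turn to arbitrary rules. In the proofs we may assume that the network is stable. We start it in steady state at time 0, the end of slot 0.

### A. Lower Bound at High Load

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n\ge2$, every $\hat\lambda\in(0,1)$ and every non-increasing rule,*
$$D\ge\Big(\frac43-\frac4n-C\sqrt\varepsilon\Big)\frac n{\varepsilon^2}. \tag{20}$$

Proof: Put $\delta=\sqrt\varepsilon$. We may assume $\delta\le1/10$. Let $P_c$ and $P_i$ be the stationary probabilities of a collision and of an idle slot. By Lemma 1(a), $P_c+P_i=\varepsilon$.

Given the state at time 0, the nodes transmit independently in slot 1, with probabilities $a_j$. For an empty node, $a_j=\lambda q_0$. Let node $h$ maximize $a_j$, and put $\pi=\prod_{j\ne h}(1-a_j)$. Let $\mathcal G$ be the event that the conditional probability of a success in slot 1 is at least $1-\delta$. By Markov's inequality, $\Pr(\mathcal G)\ge1-\delta$.

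On $\mathcal G$, (3) gives $a_h\ge1-2\delta$. Thus $h$ is nonempty and $q_0\ge4/5$. The success probability is at most
$$a_h\pi+(1-a_h)(1-\pi)\le\max(\pi,1/2),$$
so $\pi\ge1-\delta$. Since $\sum_{j\ne h}a_j\le-\ln\pi$, the nodes that are empty at time 0 have total input rate at most $2\delta$.

Put $o=\mathbf 1_{\mathcal G}\sum_{j\ne h}a_j/(1-a_j)$. On $\mathcal G$ we have $o\le(1-\pi)/\pi$, while the conditional probability of a collision is at least $a_h(1-\pi)$. Therefore
$$\mathbb Eo\le P_c/(1-3\delta).$$

Let $\mathcal U$ be the set of nodes other than $h$ that are nonempty at time 0. Let $\tau$ be the first slot in which one of them succeeds. Until then their transmission probabilities cannot increase. So on $\mathcal G$, in each slot up to $\tau$, the conditional probability that one of them succeeds is at most $o$ times the conditional probability that the slot is idle.

Let $I_t$ be the expected number of idle slots among $1,\dots,t$, given the state at time 0. Conditioning on that state and applying the Cauchy–Schwarz inequality, we obtain
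$$\Pr(\mathcal G,\tau\le t)\le\mathbb E\min(1,oI_t)\le\mathbb E\sqrt{oI_t}\le\sqrt{\frac{tP_cP_i}{1-3\delta}}\le\frac\varepsilon2\sqrt{\frac t{1-3\delta}}. \tag{21}$$

Take $L=\lfloor4/\varepsilon^2\rfloor$. On $\mathcal G$, count the successes in slots $t\le L$ with $t<\tau$. The expected count is at least
$$\sum_{t=1}^L\Big(1-\delta-\varepsilon-\frac\varepsilon2\sqrt{\frac t{1-3\delta}}\Big)\ge L\Big(\frac13-C\delta\Big).$$
Each counted packet was in the buffer of $h$ at time 0, or arrived later at $h$ or at an initially empty node. The expected number of such arrivals is at most $(\lambda+2\delta)L$. Hence
$$\mathbb E[Q_h\mathbf 1_{\mathcal G}]\ge L(1/3-1/n-C\delta).$$
On $\mathcal G$, node $h$ succeeds in slot 1 with probability $a_h\pi\ge1-3\delta$. So (2) gives $1+D/n\ge(1-3\delta)\,\mathbb E[Q_h\mathbf 1_{\mathcal G}]$, which implies (20). □

### B. Lower Bounds at Moderate Load

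We use the following inequality of Gladkov [15, Theorem 2.1]. Let $\mu$ be a product probability measure on a finite hypercube. Suppose that the hypercube is partitioned into sets $\mathcal A,\mathcal B,\mathcal C_1,\dots,\mathcal C_k$, with $k\ge2$, and that every $\mathcal A\cup\mathcal C_i$ is closed upwards. Then
$$\mu(\mathcal A)\mu(\mathcal B)\ge\sum_{i<j}\mu(\mathcal C_i)\mu(\mathcal C_j). \tag{22}$$
The constant $\sqrt2-1$ arises in the same way in his application to random graphs. For infinite populations, Goldberg et al. [16] bounded the capacity of backoff by $0.42$ and that of acknowledgment-based protocols by $0.531$. We need a quantitative bound for buffered nodes that is uniform over rules depending on $n$.

**Theorem 4.** *(a) If $\gamma=\hat\lambda-(\sqrt2-1)>0$, every rule has $D\ge\gamma^2n/6$.*

*(b) If $K<\infty$ and $\hat\lambda\ge\lambda_0>0$, every rule with cutoff $K$ has $D\ge c(K,\lambda_0)\,n$.*

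Proof: Consider a node that is empty at time 0. The *schedule* of its first packet is the set of slots in which that packet would be sent if all its attempts failed. The schedules of different nodes are independent and can be drawn in advance.

(a) Let $L=\lfloor\gamma n/2\rfloor$. If $L=0$, the claim follows from $D\ge1$. Otherwise, for each empty node $j$, let $\xi_j$ indicate an arrival in slots $1,\dots,L$. The $\xi_j$ are independent, with mean $p=1-(1-\lambda)^L\le\gamma/2$. Independently of $\xi$, draw each schedule from its law given $\xi_j=1$. Condition on these schedules and on the state at time 0.

Form a reduced network that contains only the first packets of the nodes with $\xi_j=1$. Each follows its schedule until it succeeds. By induction over slots, additional transmissions can only enlarge the set of these packets that remain undelivered. This has two consequences. Any of them delivered by slot $L$ in the real network is also delivered by then in the reduced one. Also, the event that $j$ transmits in a given slot of the reduced network is increasing in $\xi$.

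For that slot, apply (22) to the events "at least two transmit", "none transmits" and "only $j$ transmits". Each event of the last kind has probability at most $p$. So the success probability $z$ satisfies
$$(1-z)^2/4\ge z(z-p)/2.$$
This also holds trivially if fewer than two nodes are empty. If $z\ge p$, it gives $1-z\ge\sqrt2(z-p)$. In all cases, $z\le\sqrt2-1+0.6p$.

At least $n-Q$ nodes are empty at time 0. Counting the packets left at time $L$ gives
$$\mathbb EQ\ge p(n-\mathbb EQ)-L(\sqrt2-1+0.6p).$$
Since $np\ge L(\hat\lambda-\gamma/4)$, we obtain $(1+p)\,\mathbb EQ\ge0.45\gamma L$. As $p<0.3$, this gives $\mathbb EQ\ge\gamma L/3$. Hence $D\ge1+\mathbb EQ\ge\gamma^2n/6$.

(b) We may assume that $K\ge1$ and that $n$ is large. When all nodes are nonempty, (3) applies with $a\ge nq_K$. So by Lemma 1(b), stability forces $nq_K\le C(\lambda_0)$.

If $\mathbb EQ\ge n/8$, we are done. Otherwise, with probability at least $1/2$, at least $3n/4$ nodes are empty at time 0. Fix such a state, and suppose that a given empty node receives a packet in slot 1. Put $t_0=\lceil1/(2q_0)\rceil$. With probability at least $\frac12(1-q_K)^n\ge c$, the packet's schedule has no slot before $t_0$ and at most $K$ slots in $[1,n]$.

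Each other empty node independently makes its first attempt in a given slot $t\in[t_0,n]$ with probability at least
$$\lambda(1-\lambda)^n\big(1-(1-q_0)^t\big)\ge\lambda/12.$$
Split these nodes into $K$ groups of nearly equal size, and assign a different group to each scheduled slot. With probability at least $c$, every scheduled slot in $[1,n]$ is hit by its group. The packet is then still present at time $n$.

Such packets therefore arrive at rate at least $c$ per slot, and each is counted in $Q$ at $n$ consecutive times. Thus $\mathbb EQ\ge cn$. □

### C. The Throughput–Delay Law

Let $D_K^*(n,\hat\lambda)$ be the infimum of $D$ over all non-increasing rules with cutoff $K$.

**Theorem 5.** *Suppose that either $2\le K<\infty$ and $0<\lambda_0<1$, or $K=\infty$ and $\sqrt2-1<\lambda_0<1$. There are $c,C>0$, depending only on $K$ and $\lambda_0$, such that for every $\hat\lambda\in[\lambda_0,1)$ and all $n\ge n_0(\hat\lambda)$,*
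$$\frac{c\,n}{(1-\hat\lambda)^2}\le D^*_K(n,\hat\lambda)\le\frac{C\,n}{(1-\hat\lambda)^2}. \tag{23}$$
*The two-attempt rule attains the upper bound. Moreover, as $\varepsilon\to0$, uniformly in $2\le K\le\infty$,*
$$\frac43-O(\sqrt\varepsilon)\le\liminf_{n\to\infty}\frac{\varepsilon^2D_K^*}n\le\limsup_{n\to\infty}\frac{\varepsilon^2D_K^*}n\le16+O(\varepsilon). \tag{24}$$

Proof: A rule with cutoff 2 also has cutoff $K$ for every $K\ge2$. So Theorems 2 and 3 give (24). They also give (23) when $\varepsilon\le\varepsilon_1$, for a small absolute constant $\varepsilon_1$.

For $\lambda_0\le\hat\lambda\le1-\varepsilon_1$, the factor $\varepsilon^{-2}$ lies between two positive constants. Theorem 4 gives the lower bound. Theorem 1, with one fixed $G$ such that $S(G)>1-\varepsilon_1$, gives the upper bound. □

## VI. CONCLUSIONS

In large buffered Aloha networks with identical Bernoulli inputs, the best non-increasing backoff rule has mean delay of order $n/(1-\hat\lambda)^2$ at high load. Two immediate attempts followed by a long backoff attain this order. Deeper phases can improve only the constant.

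Three questions remain open here. The constants $4/3$ and $16$ do not match. The upper bounds take $n$ large at a fixed load, and we give no estimate of $n_0(\hat\lambda)$. Finally, when the cutoff may grow with $n$, we have not located the load at which linear delay becomes unavoidable. Theorem 4 shows only that it is at most $\sqrt2-1$.

## APPENDIX I. PROOF OF LEMMA 2

(a) We first show that, from any state, one of the next four slots is free with probability at least $c$. At the end of a slot, either all active nodes are in phase 1, or the only active node has just succeeded and is in phase 0.

In the first case, a slot without arrivals leads to a free slot or to the second case. In the second case there are two possibilities. If at least half of the other nodes are sleepers, two slots with a sleeper's attempt and no arrivals lead to a free slot. Otherwise, a slot with a fresh packet followed by a slot without arrivals does so. Each of these events has probability at least $c$.

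The cycle length $\ell$ therefore has a uniformly geometric tail. The number of arrivals in $t$ slots has moment generating function at most $\exp(t(e^\theta-1))$. Let $N_t$ be $t$ plus this number. By the Cauchy–Schwarz inequality, for small $\theta_0$ and any starting state,
$$\sum_t\mathbb E[e^{\theta_0N_t};\,\ell\ge t]\le C. \tag{25}$$
This gives the first bound, and the same argument applies to the limit cycle.

The queue $Q_j$ can change only if $j$ wakes in the free slot, which has probability at most $G/n$, or receives a packet in some slot $t\le\ell$. Given the past, the latter has probability $\lambda$ in each slot. Apply the first bound to the rest of the cycle, and sum over $t$ using (25). This gives the second bound.

(b) After $t$ slots, the numbers of empty nodes and of sleepers at each level differ from their initial values by $O(N_t)$ in total. At most $N_t$ nodes are active or have received a packet. By the Poisson approximation for independent Bernoulli variables, the next slot can be coupled with that of the limit cycle with error probability $O((1+N_t)/n)$. This error includes an arrival at an active or waking node and a second arrival at any node.

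By (25), the two cycles agree except with probability $O(1/n)$. The quantities $\ell$, $n|\Delta x_k|$ and $|\Delta Q|$ are $O(N)$. By the Cauchy–Schwarz inequality, their means differ from those in the limit cycle by $O(n^{-1/2})$.

A sleeper $j$ receives $\lambda\,\mathbb E\ell$ packets on average, by Wald's identity. It delivers packets only if it wakes, which has probability $(w+O(1/n))/n$. Given that it wakes, couple the rest of the cycle as above. It then delivers $(1-(1-r)^{Q_j})/r+O(n^{-1/2})$ packets on average. □

## APPENDIX II. PROOF OF LEMMA 3

Here $\hat\lambda=1-4G$, and $o(1)$ refers to $G\to0$, uniformly on $I$. From (6) and (7),
$$T_0=1+\frac{1-F-f\Phi}F,\qquad T_1=1+\frac{1-\Phi}F,$$
$$\alpha_0=f\big[r+(1-F\Phi)(T_0-1)\big],\qquad\alpha_1=f\big[1+(1-F\Phi)(T_1-1)\big].$$

(a) On $I$ we have $f(1-e^{-f})\le fr\le\alpha_0\le wX\le G$. So $f$ and $u$ are $O(\sqrt G)$. It follows that
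$$r=(1+o(1))(f+G^2),\qquad \alpha_1=(1+o(1))f,\qquad\alpha_0=o(1)f,\qquad wX=(1+o(1))G. \tag{26}$$
Also $T_0,T_1\to1$, with $T_0\ge1$ and $T_1\ge1+(1-o(1))G$.

(b) Along an affine path $(y,z)$, the second derivative of $H$ is
$$-\frac{(y'z-z'y)^2}{yz(y+z)}.$$
Let $0<Z<wX/r$. Since $rZ+\zeta=wX$, we have $\zeta(Z+\zeta)\le(wX)^2(1+1/(4r))$. Hence
$$-\frac{d^2}{dZ^2}H(Z,\zeta)=\frac{(wX)^2}{Z\zeta(Z+\zeta)}\ge\frac{4r}{(1+4r)Z}.$$
If $u=0$, then $H(A,\alpha)=0$ and we are done. If $u>0$, then (26) gives $T_1\alpha_0\le\alpha_1T_0$, that is, $T_1/T\le\alpha_1/\alpha$. Therefore
$$-\frac{d^2}{dZ^2}H(A,\alpha)=\Big(\frac{\alpha_1}\alpha-\frac{T_1}T\Big)^2\frac{A\alpha}{A+\alpha}\le\frac{\alpha_1^2}\alpha\le\frac{\alpha_1}Z.$$
By (26), $\alpha_1<4r/(1+4r)$ for small $G$. This proves strict convexity.

(c) First let $f=G^2y$ with $0\le y\le3$. Then
$$r=G^2(y+1)+O(G^3),\qquad\alpha_1=G^2y+O(G^4),\qquad\alpha_0=O(G^4),$$
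$$wX=G+O(G^2),\qquad T_0=1+O(G^3),\qquad T_1=1+G+O(G^2).$$
Thus $1/\bar Z=G(2y+1)+O(G^2)$, so these points lie in $I$. Moreover,
$$\frac{\bar A}{\bar Z}=\hat\lambda X\Big(T_1+\frac{T_0}{\bar Z}\Big)=1+2G(y-1)+O(G^2),\qquad\rho=G^2y+O(G^3).$$
Both functions are analytic in $(G,y)$ near $\{0\}\times[0,3]$, so the expansions may be differentiated in $y$. For small $G$, both are therefore strictly increasing in $y$. Hence $d$ has exactly one zero in this range, at $y=1+O(G)$, and all claims of (c) hold there.

Now let $u\in I$ with $f>3G^2$. It remains to show that $d(u)>0$ and $\rho(u)>\rho(u^*)$. By (26),
$$\bar Z\le(1+o(1))\frac G{2f+G^2},\qquad 1-\hat\lambda XT_1\le(3+o(1))G+u.$$
Since $u\bar Z=O(G)$,
$$d(u)=\hat\lambda XT_0-\bar Z(1-\hat\lambda XT_1)\ge1-\tfrac37-o(1)>0.$$
Next, $\bar\alpha\ge f\bar Z$ and $r\le2f$, so $wX=\bar\alpha+r\bar Z\le3\bar\alpha$. Therefore
$$\frac1{\rho(u)}=(1+o(1))\frac{1+\bar Z}{\bar\alpha}\le(1+o(1))\Big(\frac3G+\frac1f\Big)\le\frac{1+o(1)}{3G^2}<\frac1{\rho(u^*)}.\qquad\square$$
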